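# Robust Shrinkage of the Set Cover Prior under Arbitrary Design: Exact Rates and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set cover prior of Liu, Zhang and Caetano models sparsity with overlapping groups. Its main guarantee is that, for the identity design and horseshoe parameters, the shrinkage of a variable vanishes when its response grows and the other responses stay fixed. This gives no rate and does not cover regression with more variables than examples. In this paper we determine the large-signal behavior of the prior for every design matrix, group structure and choice of hyperparameters. At signal strength $t$, the residual in the direction of the signal is $(K-k/\log t+O(\log^{-2}t))/t$, where $K$ is the value of a covering problem and $k$ is the length of the longest chain of its solutions. The same problem gives the exact order of shrinkage of a large coefficient, and hence a necessary and sufficient condition for robustness. The condition can fail even with $n=p-1$ generic examples. For the identity design we also prove a non-asymptotic bound that is uniform in all other responses.

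## 1 Introduction

A shrinkage prior should suppress noise and leave strong signals alone. The second requirement, known as tail robustness, asks that the gap between an observation and its posterior mean vanish as the observation grows. The horseshoe prior has this property [1], and for scalar scale mixtures with polynomial tails the gap is inversely proportional to the observation [2]. These results belong to a long line of work on heavy-tailed Bayesian models [3], which includes regression with independent priors on the coefficients [4].

Grouping makes the question harder, because variables share latent scales. He and Wand [5] showed that the grouped horseshoe on one group of $p$ normal means has a gap asymptotic to $(p+1)\mathbf y/\|\mathbf y\|^2$, and the order $1/\|\mathbf y\|$ was recently obtained for further spherically symmetric priors [6]. For normal means in disjoint groups, Boss et al. [7] proved that the shrinkage coefficient of a large observation concentrates at zero, and Aguilar et al. [8] treated several large observations jointly.

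For overlapping groups, the closest result is Theorem 1 of Liu, Zhang and Caetano [9]. Under their set cover prior (SCP) with horseshoe parameters, and with $\mathbf y|\boldsymbol\beta\sim\mathcal N(\boldsymbol\beta,I)$, it states that

$$\lim_{y_i\to\infty}\big(y_i-\mathbb E[\beta_i|\mathbf y]\big)=0\quad\text{for fixed }\{y_j:j\ne i\}.\tag{1}$$

However, all these results on grouped priors assume the identity design. Boss et al. point to the lack of a tractable shrinkage coefficient for other designs. When $p>n$ there is a further difficulty: many sets of columns can fit the same large response, and the group structure determines which of them the posterior prefers.

We address both difficulties. Section 2 recalls the prior and describes a shrinkage coefficient that works for any design. In Section 3 we expand the marginal likelihood as the signal grows, a regime used for mixtures of $g$-priors in [10], and identify its exponents through a covering problem. Section 4 contains the main theorems. They give the exact rate in (1) and extend it to every design, characterize when a large coefficient escapes shrinkage, and make (1) uniform in the other responses. Section 5 turns the characterization into an explicit sample size threshold. To our knowledge, no such characterization was available for a grouped prior with $p>n$.

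Note that our limits are taken in the signal strength. The design, the groups and the hyperparameters are arbitrary but fixed.

## 2 Preliminaries on the Set Cover Prior

Let $X\in\mathbb R^{n\times p}$ have columns $\mathbf x_1,\dots,\mathbf x_p$. Let $\mathcal G$ be a finite family of groups with union $[p]$, and put $N(j)=\{g\in\mathcal G:j\in g\}$. For $a,b,d>0$ the model is

$$u_g\sim\mathrm{Ga}(b,d),\quad z_j|\mathbf u\sim\mathrm{Ga}(a,\lambda_j),\quad\beta_j|z_j\sim\mathcal N(0,z_j),\quad\mathbf y|\boldsymbol\beta\sim\mathcal N(X\boldsymbol\beta,I).\tag{2}$$

Draws are conditionally independent at each level, and $\mathrm{Ga}$ is parametrized by shape and rate. We treat both rules proposed in [9]:

$$\lambda_j=\max_{g\in N(j)}u_g\quad(\text{max rule}),\qquad\lambda_j=\min_{g\in N(j)}u_g\quad(\text{min rule}).$$

Result (1) concerns the max rule with $a=b=1/2$. Singleton groups give the generalized beta mixtures of [11], including the ordinary horseshoe.

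A set of groups $C\subseteq\mathcal G$ *releases* the variables

$$\langle C\rangle=\{j:N(j)\subseteq C\}\quad(\text{max rule}),\qquad\langle C\rangle=\textstyle\bigcup_{g\in C}g\quad(\text{min rule}).$$

Under either rule, $\lambda_j<x$ if and only if $j\in\langle\{g:u_g<x\}\rangle$. Also $\langle\emptyset\rangle=\emptyset$ and $\langle\mathcal G\rangle=[p]$.

### 2.1 Shrinkage Coefficients for General Design

For $A\subseteq[p]$, let $V_A$ be the span of $\{\mathbf x_j:j\in A\}$ and let $\mathrm{rk}(A)=\dim V_A$. Let $\mathcal B$ consist of all $B\subseteq[p]$ that index linearly independent columns, including $\emptyset$. For $B\in\mathcal B$, let $Q_B$ be the orthogonal projector onto $V_B^\perp$. Let $\hat{\boldsymbol\beta}_B(\mathbf y)\in\mathbb R^p$ be the least squares coefficient vector on the columns in $B$, padded with zeros.

Put $Z=\mathrm{diag}(\mathbf z)$ and $M=I+XZX'$, so that $\mathbf y|\mathbf z\sim\mathcal N(0,M)$. Writing $z^B=\prod_{j\in B}z_j$, define

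$$w_B=\frac{\det(X_B'X_B)\,z^B}{\det M},\qquad\kappa_j=\sum_{B\in\mathcal B:\,j\notin B}w_B.$$

For $X=I$ this gives the usual shrinkage coefficient $\kappa_j=1/(1+z_j)$. The next lemma is a known form of determinantal averaging (see [12]), and we include a proof for completeness.

**Lemma 1.** *We have $\sum_{B\in\mathcal B}w_B=1$, and*

$$\mathbb E[\boldsymbol\beta|\mathbf z,\mathbf y]=\sum_{B\in\mathcal B}w_B\hat{\boldsymbol\beta}_B(\mathbf y),\qquad\mathbf y-X\mathbb E[\boldsymbol\beta|\mathbf z,\mathbf y]=M^{-1}\mathbf y=\sum_{B\in\mathcal B}w_BQ_B\mathbf y.$$

*Proof.* For any $\tilde X\in\mathbb R^{n\times p}$, expansion in principal minors gives $\det(I+XZ\tilde X')=\sum_{B\in\mathcal B}z^B\det(\tilde X_B'X_B)$. Taking $\tilde X=X$ proves the first claim. Now take $\tilde X=X+\epsilon\,\mathbf y\mathbf e_j'$, differentiate at $\epsilon=0$, and divide by $\det M$. The result is the $j$-th coordinate of $ZX'M^{-1}\mathbf y=\sum_Bw_B\hat{\boldsymbol\beta}_B(\mathbf y)$, whose left side is $\mathbb E[\boldsymbol\beta|\mathbf z,\mathbf y]$. Multiplying by $X$ and subtracting from $\mathbf y$ gives the rest. □

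## 3 Marginal Likelihood with Large Signals

Fix $\mathbf y_0\in\mathbb R^n$ and $\boldsymbol\theta\in\mathbb R^p$ with $\mathbf v=X\boldsymbol\theta\ne0$. We study

$$\mathbf y=\mathbf y_0+t\mathbf v,\qquad t\to\infty.\tag{3}$$

The setting of (1) is $X=I$ and $\boldsymbol\theta=\mathbf e_i$. Implicit constants may depend on everything except $t$.

### 3.1 Cover Cost

A *cover* of $\mathbf v$ is a pair $(C,A)$ with $C\subseteq\mathcal G$, $A\subseteq\langle C\rangle$ and $\mathbf v\in V_A$. For example, $(\mathcal G,[p])$ is a cover. The cost of a cover is

$$c(C,A)=2b\,|C|+2a\,\big(|\langle C\rangle|-|A|\big)+\mathrm{rk}(A).\tag{4}$$

The three terms charge for the groups that are switched on, the variables that are released but unused, and the dimension of the fit.

Let $K$ be the minimum cost. Order covers by inclusion in both components, and let $k+1$ be the largest number of distinct minimizers that form a chain.

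For $j\in[p]$, define $K_j$ and $k_j$ in the same way from the modified cost

$$c_j(C,A)=c(C,A)+2\big(\mathrm{rk}(A)-\mathrm{rk}(A\setminus j)\big),$$

and put $\Delta_j=K_j-K\in[0,2]$. Call $j$ *redundant* in $A$ if $\mathrm{rk}(A\setminus j)=\mathrm{rk}(A)$. Then $\Delta_j$ is the least extra cost of a cover in which $j$ is redundant, capped at 2.

These quantities extend the set cover problem. For the min rule with $X=I$ and $\mathbf v=(1,\dots,1)'$, the smallest number of groups covering $[p]$ is exactly $(K-p)/(2b)$.

### 3.2 Expansion by Ordering the Scales

We split the integral over $(\mathbf u,\mathbf z)$ according to the order of the scales. This device is due to Hepp [13], and its link with matroid rank functions is developed by Panzer [14]. Each piece will be a monomial times a smooth function. Such integrals are classical and familiar from singular learning theory [15]; Lemma 2 is the version we need. Throughout, smooth on a closed cube means smooth up to the boundary.

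**Lemma 2.** *Let $\Psi$ be smooth on $[0,1]^q$, let $\emptyset\ne J\subseteq[q]$, and let $\gamma\in\mathbb R$. Suppose $\gamma_l>0$ for $l\notin J$ and $\gamma_l\ge\gamma$ for $l\in J$. Put $J_0=\{l\in J:\gamma_l=\gamma\}$ and $s_l=e^{-\delta_l}$. Then there are a polynomial $P$ and $\epsilon>0$ such that, as $L\to\infty$,*

$$\int_{\boldsymbol\delta\ge0,\ \sum_{l\in J}\delta_l=L}\Psi(\mathbf s)\prod_ls_l^{\gamma_l}\,\mathrm d\boldsymbol\delta=e^{-\gamma L}\big(P(L)+O(e^{-\epsilon L})\big).$$

*Here $\mathrm d\boldsymbol\delta$ is Lebesgue measure on all coordinates except one in $J$. If $J_0=\emptyset$, then $P=0$. Otherwise $\deg P\le|J_0|-1$, and the coefficient of $L^{|J_0|-1}$ is the integral of $\Psi$ over the face $\{s_l=0\ \forall l\in J_0\}$ against a positive integrable weight that does not depend on $\Psi$.*

*Proof.* Factoring out $e^{-\gamma L}=\prod_{l\in J}s_l^\gamma$, we may assume $\gamma=0$. Apply the identity $\psi(s)=\psi(0)+s\int_0^1\psi'(xs)\,\mathrm dx$ in each variable of $J_0$. This gives

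$$\Psi=\sum_{H\subseteq J_0}\Psi_H\prod_{l\in J_0\setminus H}s_l,$$

where $\Psi_H$ is bounded and does not depend on $\{s_l:l\in H\}$, and $\Psi_{J_0}$ is the restriction of $\Psi$ to the face. The integrand arising from $H$ is therefore a function $f_H$ of $\tilde{\boldsymbol\delta}=(\delta_l)_{l\notin H}$, and $f_H=O(e^{-2\epsilon\|\tilde{\boldsymbol\delta}\|_1})$ for some $\epsilon>0$.

If $H=\emptyset$, then $\|\tilde{\boldsymbol\delta}\|_1\ge L$ and the term contributes $O(e^{-\epsilon L})$. Otherwise put $\sigma=\sum_{l\in J\setminus H}\delta_l$. Integrating out the coordinates in $H$ leaves

$$\int_{\sigma\le L}f_H(\tilde{\boldsymbol\delta})\,\frac{(L-\sigma)^{|H|-1}}{(|H|-1)!}\,\mathrm d\tilde{\boldsymbol\delta}.$$

Removing the restriction $\sigma\le L$ changes this by $O(e^{-\epsilon L})$ and produces a polynomial in $L$ of degree at most $|H|-1$. Only $H=J_0$ can reach degree $|J_0|-1$, and its coefficient has the stated form. □

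For a function $h$ of $(\mathbf z,t)$, let $F_h(t)=\mathbb E[h\,\mathcal N(\mathbf y;0,M)]$, with the expectation taken over the prior of $\mathbf z$. Thus $F_1$ is the marginal likelihood, and $\mathbb E[h|\mathbf y]=F_h/F_1$.

**Proposition 1.** *Under (2) and (3), the following hold for some $\epsilon>0$.*

1. *$F_1(t)=t^{-K}(P(\log t)+O(t^{-\epsilon}))$, where $P$ is a polynomial of degree exactly $k$ with positive leading coefficient.*
2. *For $h=t\mathbf v'M^{-1}\mathbf y$, we have $F_h(t)=t^{-K}(\tilde P(\log t)+O(t^{-\epsilon}))$ for a polynomial $\tilde P$.*
3. *For each $B\in\mathcal B$, the mean $\mathbb E[w_B|\mathbf y]$ converges to an even function $\bar w_B(\mathbf y_0)$.*
4. *For each $j$, the mean $\mathbb E[\kappa_j|\mathbf y]$ is asymptotic to a positive constant times $t^{-\Delta_j}(\log t)^{k_j-k}$.*

*Proof.* Choose $t_0>0$ such that $Q_B(\mathbf v\pm\mathbf y_0/t)\ne0$ for all $t\in[t_0,\infty]$ and all $B\in\mathcal B$ with $\mathbf v\notin V_B$. Substitute

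$$t=t_0e^L,\qquad u_g=e^{-2\nu_g},\qquad z_j=e^{2\zeta_j},\qquad\lambda_j=e^{-2\eta_j}.$$

Each $\eta_j$ equals one of the $\nu_g$. Up to a positive constant, $F_h=\int hf\,\mathrm d\boldsymbol\nu\,\mathrm d\boldsymbol\zeta$, where

$$f=e^{-2b\sum_g\nu_g-2a\sum_j(\eta_j-\zeta_j)}\,(\det M)^{-1/2}\,e^{-\mathbf y'M^{-1}\mathbf y/2}\prod_ge^{-du_g}\prod_je^{-\lambda_jz_j}.\tag{5}$$

*Step 1: sectors.* Sort the coordinates $\nu_g,\zeta_j$ together with the two markers $0<L$. Up to a null set, the domain splits into finitely many sectors, one for each ordering. Fix a sector. Let $\delta_1,\dots,\delta_q$ be the lengths of its $q=|\mathcal G|+p+1$ consecutive gaps, and put $s_l=e^{-\delta_l}$.

Call a gap *low*, *middle* or *high* according as it lies below $0$, between $0$ and $L$, or above $L$. Let $J$ be the set of middle gaps. For fixed $L$, the change from $(\boldsymbol\nu,\boldsymbol\zeta)$ to the gaps, with one middle gap omitted, is affine and unimodular. It maps the sector onto the domain of Lemma 2, up to its boundary. Moreover $1/t=t_0^{-1}\prod_{l\in J}s_l$.

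Let $C_l$ and $A_l$ be the sets of groups and variables whose coordinates lie above gap $l$. These sets grow as the gap moves down, and $\eta_j$ lies above gap $l$ exactly when $j\in\langle C_l\rangle$. Hence

$$\sum_g\nu_g=\sum_{l\text{ not low}}|C_l|\delta_l-\sum_{l\text{ low}}|\mathcal G\setminus C_l|\delta_l,\qquad\sum_j(\eta_j-\zeta_j)=\sum_l\big(|\langle C_l\rangle|-|A_l|\big)\delta_l.\tag{6}$$

A *unit* will mean a smooth, strictly positive function of $\mathbf s\in[0,1]^q$. A *monomial* will mean a product of nonnegative integer powers of the $s_l$.

*Step 2: the likelihood.* For every $B\subseteq[p]$,

$$z^B=\prod_{l\text{ not low}}s_l^{-2|B\cap A_l|}\prod_{l\text{ low}}s_l^{2|B\setminus A_l|}.$$

Consider any family of vectors indexed by $[p]$, with rank function $r$, and any smooth coefficients $\phi_B(\mathbf s)$. Summing over the independent sets of this family gives

$$\sum_B\phi_Bz^B=U(\mathbf s)\prod_{l\text{ not low}}s_l^{-2r(A_l)},\tag{7}$$

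where $U$ is smooth, and $U$ is a unit if all $\phi_B$ are units. Indeed $|B\cap A_l|\le r(A_l)$, so each $B$ contributes $\phi_B$ times a monomial to $U$. Successively extending bases of the nested sets $A_l$, for $l$ not low, yields one $B$ whose monomial is 1.

We use (7) for three families:

- The columns of $X$ have independent sets $\mathcal B$ and rank function $\mathrm{rk}(A)$.
- The columns with $\mathbf x_j$ replaced by zero have independent sets $\{B\in\mathcal B:j\notin B\}$ and rank function $\mathrm{rk}(A\setminus j)$.
- The columns modulo $\mathbf v$ have independent sets $\{B\in\mathcal B:\mathbf v\notin V_B\}$ and rank function $\mathrm{rk}(A)-\mathbb I(\mathbf v\in V_A)$.

The first two families show that every $w_B$ is smooth and that

$$(\det M)^{-1/2}=\text{unit}\cdot\prod_{l\text{ not low}}s_l^{\mathrm{rk}(A_l)},\qquad\kappa_j=\text{unit}\cdot\prod_{l\text{ not low}}s_l^{2(\mathrm{rk}(A_l)-\mathrm{rk}(A_l\setminus j))}.\tag{8}$$

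By Lemma 1, $\mathbf y'M^{-1}\mathbf y=R_0+R_1$, where

$$R_0=\sum_{B:\,\mathbf v\in V_B}w_B\|Q_B\mathbf y_0\|^2,\qquad R_1=t^2\sum_{B:\,\mathbf v\notin V_B}w_B\|Q_B(\mathbf v+\mathbf y_0/t)\|^2.$$

The function $R_0$ is smooth, so $e^{-R_0/2}$ is a unit. The squared norms in $R_1$ are units by the choice of $t_0$. The third family therefore gives

$$R_1=\text{unit}\cdot\prod_{l\text{ middle},\ \mathbf v\notin V_{A_l}}s_l^{-2}\prod_{l\text{ high},\ \mathbf v\in V_{A_l}}s_l^{2}.\tag{9}$$

Since the $A_l$ are nested, at least one of these two products is empty. Replacing the squared norms by the smooth functions $\mathbf v'Q_B(\mathbf v+\mathbf y_0/t)$ shows in the same way that $t\mathbf v'M^{-1}\mathbf y$ is a smooth function times $R_1$.

*Step 3: the exponential factors.* Let $R$ be any of $du_g$, $\lambda_jz_j$ and $R_1/2$. Then $R$ is either a unit times a monomial or a unit divided by a monomial. Call gap $l$ *blocked* if $s_l$ occurs in one of these denominators. For the three types of $R$ respectively, this happens exactly when

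- $l$ is low and $C_l\ne\mathcal G$;
- $A_l\not\subseteq\langle C_l\rangle$;
- $l$ is middle and $\mathbf v\notin V_{A_l}$.

For every integer $m$, the function $x^{-m}e^{-1/x}$ extends smoothly to $[0,\infty)$. When $R$ has a denominator, we apply this with $x=1/R$. It follows that $e^{-R}$ and $Re^{-R}$ are smooth, and stay smooth after division by any integer power of that denominator. Extracting a large power of each denominator, and using (5), (6) and (8), we obtain

$$f=\Psi(\mathbf s)\prod_ls_l^{\gamma_l}.\tag{10}$$

Here $\Psi$ is smooth and nonnegative, and it is positive wherever $s_l>0$ for all blocked $l$. The exponents are as follows.

- For a blocked gap we can arrange $\gamma_l>K+2$.
- For an unblocked low gap, $\gamma_l=2a(p-|A_l|)$. This is positive, because some coordinate lies below the gap and it cannot be a $\nu_g$.
- For an unblocked high gap, $\gamma_l$ is given by formula (4) at $(C_l,A_l)$. Some coordinate lies above the gap and $A_l\subseteq\langle C_l\rangle$, so $C_l\ne\emptyset$ and $\gamma_l\ge2b$.
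- A middle gap is unblocked exactly when $(C_l,A_l)$ is a cover, and then $\gamma_l=c(C_l,A_l)\ge K$.

*Step 4: summing over sectors.* Apply Lemma 2 to (10) with $\gamma=K$. Distinct middle gaps carry distinct nested pairs $(C_l,A_l)$. Hence $J_0$ indexes a chain of minimum-cost covers, and $|J_0|\le k+1$.

Equality holds in some sector: place all coordinates between $0$ and $L$, ordered so that each member of a longest chain is an upper segment. In every sector with $|J_0|=k+1$, the function $\Psi$ is positive on the relative interior of the face in Lemma 2, since no gap in $J_0$ is blocked. So the total coefficient of $L^k$ is positive. As $L=\log t-\log t_0$, this proves part 1.

For $h=t\mathbf v'M^{-1}\mathbf y$ and for $h=w_B$, Steps 2 and 3 show that $hf$ has the form (10), with the same exponents and another smooth factor. This proves part 2. It also shows that $\mathbb E[w_B|\mathbf y]$ converges to the ratio of two coefficients of $L^k$. These coefficients are integrals over faces on which $1/t=0$. There $\mathbf y_0$ enters only through $R_0$, which is even in $\mathbf y_0$. The same $t_0$ serves for $\pm\mathbf y_0$, so part 3 follows.

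Finally, by (8), multiplying $f$ by $\kappa_j$ multiplies $\Psi$ by a unit, lowers no exponent, and replaces $c$ by $c_j$ on the unblocked middle gaps. Since $K_j\le K+2$, the proof of part 1 applies with $K_j$ and $k_j$. Dividing by $F_1$ gives part 4. □

## 4 Analysis of Robust Shrinkage

We now convert the expansion into statements on the posterior mean. Unless stated otherwise, they hold for both rules, all group structures and all $a,b,d>0$.

### 4.1 Exact Rate

We begin with the residual in the direction of the signal, which reduces to the quantity in (1) when $X=I$ and $\mathbf v=\mathbf e_i$.

**Theorem 1.** *For every design $X$, under (3) and with $P$ as in Proposition 1,*

$$t\,\mathbf v'\big(\mathbf y-X\mathbb E[\boldsymbol\beta|\mathbf y]\big)=K-\frac{P'(\log t)}{P(\log t)}+O(t^{-\epsilon})=K-\frac{k}{\log t}+O\Big(\frac1{\log^2t}\Big).$$

*Proof.* By Lemma 1, the left side is $F_h/F_1$ with $h=t\mathbf v'M^{-1}\mathbf y$. As in [1, 9], we identify it with a derivative of the marginal likelihood. The gradient of $\mathcal N(\cdot\,;0,M)$ is bounded uniformly over $M\succeq I$, so differentiation under the integral gives $F_h(t)=-tF_1'(t)$.

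Put $G(x)=e^{Kx}F_1(e^x)$. Parts 1 and 2 of Proposition 1 give

$$G=P+O(e^{-\epsilon x}),\qquad G'=KP-\tilde P+O(e^{-\epsilon x}).$$

Integrating the second relation over $[x,x+1]$ and comparing with the first shows that $\int_x^{x+1}(P'-KP+\tilde P)\to0$. A polynomial with this property is zero. Thus $\tilde P=KP-P'$, and the claim follows because $\deg P=k$. □

To specialize to the identity design, put $\alpha=\min(2a,1)$ and define the following counts.

| | $m_i$ | $p_i$ | $\bar p_i$ |
|---|---|---|---|
| max rule | $\lvert N(i)\rvert$ | $\lvert\langle N(i)\rangle\rvert-1$ | $\lvert\bigcup_{g\ni i}g\rvert-1$ |
| min rule | $1$ | $\min_{g\ni i}\lvert g\rvert-1$ | $\max_{g\ni i}\lvert g\rvert-1$ |

Any $C$ that releases $i$ has $|C|\ge m_i$ and $|\langle C\rangle|\ge p_i+1$, and some $C$ attains both bounds.

**Corollary 1.** *Let $X=I$ and fix $\{y_j:j\ne i\}$. As $y_i\to\infty$,*

$$y_i-\mathbb E[\beta_i|\mathbf y]=\frac1{y_i}\left(1+2bm_i+\alpha p_i-\frac{p_i\,\mathbb I(a=1/2)}{\log y_i}+O\Big(\frac1{\log^2y_i}\Big)\right).$$

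*Proof.* Take $\mathbf v=\mathbf e_i$ and $t=y_i$. The covers are the pairs with $i\in A\subseteq\langle C\rangle$. Each released variable other than $i$ costs 1 if it lies in $A$, and $2a$ otherwise. Hence $K=1+2bm_i+\alpha p_i$.

All minimizers have $|C|=m_i$ and $|\langle C\rangle|=p_i+1$, so $C$ is constant along a chain. If $a\ne1/2$, then $C$ determines $A$ and $k=0$. If $a=1/2$, every $A$ between $\{i\}$ and $\langle C\rangle$ is optimal and $k=p_i$. □

Consider the example of [9], with groups $\{1,2\}$ and $\{2,3\}$, the max rule, and $a=b=1/2$. The shrinkage of variable 1 is asymptotic to $2/y_1$, while that of variable 2 is approximately $(5-2/\log y_2)/y_2$. This quantifies the stronger shrinkage of the shared variable observed in [9].

### 4.2 Threshold for Robustness

By Theorem 1, the residual along the signal always vanishes. When the columns are dependent, this does not mean that the signal is assigned to the right coefficients.

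We call the prior *robust along* $\boldsymbol\theta$ if the error $\mathbb E[\boldsymbol\beta|\mathbf y]-t\boldsymbol\theta$ converges for every $\mathbf y_0$, and its limit is an odd function of $\mathbf y_0$. The limiting error is then zero for noiseless data, and symmetric about zero for symmetric noise.

**Theorem 2.** *For every design $X$, under (3),*

$$t\boldsymbol\theta-\mathbb E[\boldsymbol\beta|\mathbf y]=\mathbf S(t)-\boldsymbol\omega(\mathbf y_0)+o(1),$$

*where $\boldsymbol\omega$ is odd and the shrinkage $\mathbf S(t)$ satisfies*

$$\|\mathbf S(t)\|=O\Big(\max_{j:\,\theta_j\ne0}t^{1-\Delta_j}(\log t)^{k_j-k}\Big).$$

*If $\boldsymbol\theta=\mathbf e_i$, this order is exact: $S_i(t)$ is asymptotic to a positive constant times $t^{1-\Delta_i}(\log t)^{k_i-k}$. Consequently, SCP is robust along $\mathbf e_i$ if and only if*

$$\Delta_i>1,\qquad\text{or}\qquad\Delta_i=1\ \text{ and }\ k_i<k.\tag{11}$$

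*For general $\boldsymbol\theta$, it is robust whenever (11) holds for all $i$ in the support of $\boldsymbol\theta$.*

*Proof.* Define $\mathbf S(t)=t\sum_B\mathbb E[w_B|\mathbf y]\,(\boldsymbol\theta-\hat{\boldsymbol\beta}_B(\mathbf v))$. Lemma 1 and the linearity of least squares give

$$t\boldsymbol\theta-\mathbb E[\boldsymbol\beta|\mathbf y]=\mathbf S(t)-\sum_B\mathbb E[w_B|\mathbf y]\,\hat{\boldsymbol\beta}_B(\mathbf y_0).$$

By part 3 of Proposition 1, the last sum converges to $\boldsymbol\omega(\mathbf y_0)=\sum_B\bar w_B(\mathbf y_0)\hat{\boldsymbol\beta}_B(\mathbf y_0)$, which is odd.

If $B$ contains the support of $\boldsymbol\theta$, then $\hat{\boldsymbol\beta}_B(\mathbf v)=\boldsymbol\theta$. The remaining sets $B$ have total weight at most $\sum_{j:\theta_j\ne0}\kappa_j$. Part 4 of Proposition 1 now gives the bound on $\|\mathbf S(t)\|$, and with it the sufficiency of (11).

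If $\boldsymbol\theta=\mathbf e_i$, the $i$-th coordinate of $\boldsymbol\theta-\hat{\boldsymbol\beta}_B(\mathbf v)$ is $\mathbb I(i\notin B)$. Hence $S_i(t)=t\,\mathbb E[\kappa_i|\mathbf y]$, and part 4 gives its exact order. When (11) fails, $S_i(t)$ does not tend to zero. Taking $\mathbf y_0=0$ then shows that the prior is not robust. □

If $X$ has full column rank, every cover contains the support of $\boldsymbol\theta$ and none of its variables is redundant. So $\Delta_j=2$ and $k_j=k$ on the support, and SCP is robust along every $\boldsymbol\theta\neq0$, with $\mathbf S(t)=O(1/t)$.

### 4.3 Uniform Shrinkage (Explain-away Effect)

We return to $X=I$ and remove the assumption in (1) that the other responses $\mathbf y_{-i}$ are fixed. Whatever their values, SCP shrinks no more than a scalar prior determined by the groups containing $i$.

Put $\bar b=bm_i+\alpha\bar p_i/2$, and let $\bar\kappa(x)=\mathbb E[1/(1+z)\,|\,x]$ in the scalar model

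$$\lambda\sim\mathrm{Ga}(\bar b,d),\qquad z|\lambda\sim\mathrm{Ga}(a,\lambda),\qquad x|z\sim\mathcal N(0,1+z).\tag{12}$$

**Theorem 3.** *Let $X=I$. For every $\mathbf y\in\mathbb R^p$, we have $|y_i-\mathbb E[\beta_i|\mathbf y]|\le|y_i|\,\bar\kappa(y_i)$. In particular,*

$$\limsup_{|y_i|\to\infty}\ \sup_{\mathbf y_{-i}}\ y_i\big(y_i-\mathbb E[\beta_i|\mathbf y]\big)\le1+2bm_i+\alpha\bar p_i.\tag{13}$$

*Under the max rule, equality holds in (13) if no group outside $N(i)$ is contained in $\bigcup_{g\ni i}g$. Under the min rule, it holds if all groups in $N(i)$ have the same size.*

*Proof.* Let $\mathcal M(x|\lambda)=\int\mathcal N(x;0,1+z)\,\mathrm{Ga}(z;a,\lambda)\,\mathrm dz$. The form of the gamma density shows that $\lambda^{-a}\mathcal M(x|\lambda)$ is nonincreasing in $\lambda$. So is

$$\lambda^{-1/2}\mathcal M(x|\lambda)=\mathbb E\left[\frac1{\sqrt{2\pi(\lambda+\xi)}}\exp\Big(-\frac{x^2\lambda}{2(\lambda+\xi)}\Big)\right],\qquad\xi\sim\mathrm{Ga}(a,1).$$

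Hence $\lambda^{-\alpha/2}\mathcal M(x|\lambda)$ is nonincreasing. It follows that

$$\lambda^{-\alpha/2}\mathcal M(x|\chi(\lambda))\ \text{ is nonincreasing}\tag{14}$$

whenever $\chi>0$ is nondecreasing and $\chi(\lambda)/\lambda$ is nonincreasing.

Given $\mathbf y_{-i}$, the density of $\mathbf u$ is proportional to $\prod_gu_g^{b-1}e^{-du_g}\prod_{j\ne i}\mathcal M(y_j|\lambda_j)$. Split the domain according to the group $g\in N(i)$ that attains $\lambda_i$, and write $\lambda=u_g$.

Under the max rule, substitute $u_h=r_h\lambda$ with $r_h\in(0,1)$ for the other $h\in N(i)$. Including the Jacobian, the gamma factors give $\lambda^{bm_i-1}e^{-d\lambda}$ times a nonincreasing function of $\lambda$. Only $\bar p_i$ of the factors $\mathcal M$ involve $\lambda$. Each does so through $\max(r\lambda,r')$ with $r>0$ and $r'\ge0$ free of $\lambda$, so (14) applies.

Under the min rule, keep the other $u_h$ fixed. The constraints $\mathbb I(\lambda<u_h)$ are nonincreasing in $\lambda$. At most $\bar p_i$ of the factors $\mathcal M$ involve $\lambda$, each through $\min(\lambda,r')$ with $r'\in(0,\infty]$, so (14) applies again.

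Integrate out the other variables and sum over $g$. Under both rules, $\lambda_i|\mathbf y_{-i}$ has density $\mathrm{Ga}(\lambda;\bar b,d)H(\lambda)$ with $H$ nonincreasing. By conjugacy, the density of $z_i|\mathbf y_{-i}$ is the prior density of $z$ in (12) multiplied by

$$\mathbb E\big[H\big(\xi/(d+z)\big)\big],\qquad\xi\sim\mathrm{Ga}(a+\bar b,1),$$

which is nondecreasing in $z$. The posterior of $z_i$ is therefore the posterior in (12) at $x=y_i$, reweighted by a nondecreasing function. Since $1/(1+z)$ decreases, Chebyshev's covariance inequality gives $\mathbb E[\kappa_i|\mathbf y]\le\bar\kappa(y_i)$. The first claim follows from $y_i-\mathbb E[\beta_i|\mathbf y]=y_i\mathbb E[\kappa_i|\mathbf y]$. Corollary 1 with one variable and one group gives $x^2\bar\kappa(x)\to1+2\bar b$, which proves (13).

It remains to prove the equality cases. Under the min rule the hypothesis says $\bar p_i=p_i$, and Corollary 1 applies. Under the max rule put $W=\bigcup_{g\ni i}g$. If $W=[p]$, the hypothesis forces $\mathcal G=N(i)$, and again $\bar p_i=p_i$.

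Otherwise fix $y_i$, set $y_j=0$ on $W\setminus i$, and set $y_j=t$ outside $W$. For any $\epsilon>0$, splitting the integral at $1+z=t$ gives

$$\sup_{\lambda\ge\epsilon}\mathcal M(t|\lambda)\le e^{-t/2}+\Pr\big(\mathrm{Ga}(a,\epsilon)>t-1\big),$$

which decays exponentially in $t$. The marginal density of the responses outside $W$ decays only polynomially, by Proposition 1 applied to the corresponding rows of $I$. Every $g\notin N(i)$ contains some $j\notin W$, for which $\lambda_j\ge u_g$, and all factors $\mathcal M$ are at most 1. Therefore, given the responses outside $W$, all $u_g$ with $g\notin N(i)$ tend to zero in probability as $t\to\infty$. The $u_g$ with $g\in N(i)$ are independent of those responses and keep their prior law.

Now $\mathbb E[\kappa_i|\mathbf y]$ is a ratio of expectations, under this conditional law, of positive bounded continuous functions of $(\lambda_j)_{j\in W}$. It thus converges to its value in the reduced model with variables $W$ and groups $N(i)$. So the supremum in (13) is at least the corresponding quantity in the reduced model. There $N(i)$ releases all of $W$, and Corollary 1 gives the limit $1+2bm_i+\alpha\bar p_i$. □

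In the three-variable example, the constant for variable 1 is 2 when the other responses are fixed, and 3 in the worst case. The worst case is approached as $y_3\to\infty$, although variables 1 and 3 share no group. This gives an exact posterior counterpart of the explain-away dependence described in [9].

## 5 Results for Underdetermined Designs

We next evaluate condition (11) when $p>n$. Throughout this section $a=b=1/2$, and every $n$ columns of $X$ are linearly independent. This holds almost surely for i.i.d. Gaussian entries.

### 5.1 Sample Size Threshold

Let $\tau_i=\min\{|C|:|\langle C\rangle\setminus i|\ge n\}$ be the least number of groups that release $n$ variables other than $i$. Put

$$D_i=n+\tau_i-(1+m_i+p_i).$$

**Corollary 2.** *For $\boldsymbol\theta=\mathbf e_i$, the shrinkage $S_i(t)$ has the following order.*

| $D_i\ge3$ | $D_i=2$ | $D_i=1$ | $D_i=0$ | $D_i<0$ |
|---|---|---|---|---|
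| $t^{-1}$ | $t^{-1+o(1)}$ | $(\log t)^{-\min(n-1,\,p_i)}$ | $t^{1-o(1)}$ | $t$ |

*Hence SCP is robust along $\mathbf e_i$ if and only if $D_i\ge2$, or $D_i=1$ and $\min(n-1,p_i)\ge1$.*

*Proof.* The covers of $\mathbf x_i$ are of two kinds.

In the first kind, $i\in A$ and $|A|\le n$. Then $i$ is not redundant and the cost is $|C|+|\langle C\rangle|$, with minimum $1+m_i+p_i$. The longest chain attaining this minimum has $\min(n,p_i+1)$ members.

In the second kind, $|A\setminus i|\ge n$. Then $i$ is redundant and the cost is $n+|C|+|\langle C\rangle\setminus A|$, with minimum $n+\tau_i$. Its minimizers have $|C|=\tau_i$ and $A=\langle C\rangle$, so no two are comparable.

It follows that $\Delta_i=\min(2,\max(D_i,0))$. If $D_i\ge3$ or $D_i<0$, then $c$ and $c_i$ have the same minimizers, so $k_i=k$. If $D_i=1$, then $k=\min(n-1,p_i)$ and $k_i=0$. Theorem 2 completes the proof. □

### 5.2 Network Sparsity

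Let the groups be the edges of a star on $p$ nodes with hub $i$. Then $\tau_i=n$ under both rules.

Under the max rule, $m_i=p_i=p-1$, so $D_i=2(n-p)+1<0$ for every $n<p$. A fixed positive fraction of the hub coefficient is lost, however strong the signal. Thus robust shrinkage can fail for the very prior of (1), with a generic design and $n=p-1$.

Under the min rule, $m_i=p_i=1$ and $D_i=2n-3$, so the hub is robust as soon as $n\ge2$. The same is true for singleton groups, where $D_i=2n-2$. The failure is therefore caused by the way the max rule combines overlapping groups.

### 5.3 Sparse Signal Recovery

For a nonempty support $T$, define

$$\mathrm{cov}(T)=\min\{|C|+|\langle C\rangle|:T\subseteq\langle C\rangle\}.$$

Under the min rule this has the form of the coding complexity of Huang, Zhang and Metaxas [16], with a unit charge per group.

**Corollary 3.** *Fix $\boldsymbol\theta$ with support $T$, and let $X$ have i.i.d. standard Gaussian entries. If $n>\mathrm{cov}(T)$, then almost surely $K=\mathrm{cov}(T)$ and SCP is robust along $\boldsymbol\theta$, with $\|\mathbf S(t)\|\le t^{-1+o(1)}$.*

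*Proof.* Suppose $|A|<n$ and $j\in T\setminus A$. Conditioning on all columns except $\mathbf x_j$ shows that $\mathbf v\notin V_A$ almost surely. Hence, almost surely, every cover with $|A|<n$ has $T\subseteq A$. Such a cover has no redundant member of $T$, and costs $|C|+|\langle C\rangle|\ge\mathrm{cov}(T)$. Equality is attained with $A=T$, since $|T|<n$.

Every cover with $|A|\ge n$ costs at least $n+1\ge\mathrm{cov}(T)+2$. So $K=\mathrm{cov}(T)$ and $\Delta_j=2$ for all $j\in T$, and Theorem 2 applies. □

For illustration, take the group structure of [9, Section 5.1]: a chain of ten groups of size 10 with overlaps of size 2, so that $p=82$. Let $T$ be the union of groups 4 and 5. Then $\mathrm{cov}(T)=2+18=20$ under the min rule, and $\mathrm{cov}(T)=4+30=34$ under the max rule. Robustness is guaranteed from 21 and 35 examples respectively.

## 6 Conclusion and Discussion

We showed that one covering problem governs the large-signal behavior of the set cover prior under every design. It gives the exact rate in the robust shrinkage theorem of [9], and it decides when that theorem extends to a coefficient in an underdetermined regression. For the identity design, the shrinkage is also bounded uniformly in the other responses.

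For signals supported on several variables, condition (11) is sufficient but not necessary, because the errors of competing fits can cancel. For instance, take $X=(1,1)$, singleton groups and $\boldsymbol\theta=(1/2,1/2)'$. Then $\Delta_1=\Delta_2=0$, yet symmetry and Theorem 1 give robustness. It would be interesting to describe all such cancellations, and to treat an unknown noise variance or a hyperprior on $d$.

## References

[1] C. Carvalho, N. Polson, and J. Scott. The horseshoe estimator for sparse signals. *Biometrika*, 97:465–480, 2010.

[2] N. Polson and J. Scott. Shrink globally, act locally: Sparse Bayesian regularization and prediction. In *Bayesian Statistics 9*, 2011.

[3] A. O'Hagan and L. Pericchi. Bayesian heavy-tailed models and conflict resolution: A review. *Brazilian Journal of Probability and Statistics*, 26:372–401, 2012.

[4] P. Gagnon. Robustness against conflicting prior information in regression. *Bayesian Analysis*, 18(3):841–864, 2023.

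[5] V. X. He and M. P. Wand. The grouped horseshoe distribution and its statistical properties. arXiv:2407.11423, 2024.

[6] R. Kulkarni, A. DasGupta, and B. Vidakovic. Horseshoe-type shrinkage from ratio-generated priors. arXiv:2611.33330, 2026.

[7] J. Boss, J. Datta, X. Wang, S. K. Park, J. Kang, and B. Mukherjee. Group inverse-gamma gamma shrinkage for sparse regression with block-correlated predictors. arXiv:2102.10670, 2021.

[8] J. E. Aguilar, D. Kohns, A. Vehtari, and P.-C. Bürkner. R2 priors for grouped variance decomposition in high-dimensional regression. arXiv:2507.11833, 2025.

[9] X. Liu, X. Zhang, and T. Caetano. Bayesian models for structured sparse estimation via set cover prior. In *ECML PKDD*, 2014.

[10] A. Som, C. M. Hans, and S. N. MacEachern. A conditional Lindley paradox in Bayesian linear models. *Biometrika*, 103:993–999, 2016.

[11] A. Armagan, D. Dunson, and M. Clyde. Generalized beta mixtures of Gaussians. In *NIPS*, 2011.

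[12] M. Dereziński and M. W. Mahoney. Determinantal point processes in randomized numerical linear algebra. arXiv:2005.03185, 2020.

[13] K. Hepp. Proof of the Bogoliubov–Parasiuk theorem on renormalization. *Communications in Mathematical Physics*, 2:301–326, 1966.

[14] E. Panzer. Hepp's bound for Feynman graphs and matroids. arXiv:1908.09820, 2019.

[15] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[16] J. Huang, T. Zhang, and D. Metaxas. Learning with structured sparsity. *Journal of Machine Learning Research*, 12:3371–3412, 2011.
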